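# WHEN LOCAL TRAINING IS ENOUGH: ROBUST LOSSES AND WORST-CASE PRICES FOR MULTI-TOKEN DRAFTING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Draft heads for speculative decoding are usually fitted one position at a time, but their cost is the number of verifier calls over a whole response. We determine when local training stays within a constant factor of the whole-response optimum. We consider one chain of $K$ proposals, token-level verification, unit call cost, and heads that retain earlier features and solve their local problem exactly in every context. The *price* of a training rule is its worst-case call ratio to the best drafter with the same information. First, for parallel heads, a position-wise rule has price bounded in $K$ if and only if it is robust to contaminated labels, in a sense we define. For an $f$-divergence, this holds exactly when $f$ is Lipschitz and has a corner at one. Cross-entropy has price $\Theta(\sqrt K)$, and no fixed temperature or truncation improves that order. Second, total variation has price at most $2/(1-\ln 2)\approx6.52$, which is sharp as $K\to\infty$. Imperfect heads pay an additional term linear in their excess loss. Third, a self-play loss over mixtures of drafts has price at most $2$, and no rule that sees only the law of future labels does better uniformly in $K$. For greedy targets and sequential heads, the best constant is $3/2$.

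## 1 INTRODUCTION

In speculative decoding, one target call checks a block of drafted tokens (Leviathan et al., 2023; Chen et al., 2023). With multi-token heads, the prediction for a position depends on the anchor at which its block began. Anonymous (2026) showed that improving such heads can multiply verifier calls by a factor proportional to the proposal cap. Yet in that paper's main experiment, training directly on whole-response work never significantly beat an all-anchor local objective. Zhao & Cai (2026) do report gains from whole-response training, and prove a separation of $1+1/(3K+9)$ from accepted-length maximization. These results leave two questions: how much can local training lose, and which property of the loss decides it?

For position-wise training, the deciding property is robustness to outliers. A deep head is trained on all continuations, including those on which its block has already been rejected. Those continuations contaminate its labels.

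For example, let the text consist of independent runs of $\sqrt K$ tokens. Each run is all ones with probability $1/\sqrt K$ and all zeros otherwise. Cross-entropy heads put mass $1/\sqrt K$ on a one at every position of an unseen run, so their sampled drafts fail in a constant fraction of runs. Proposing zeros for unseen runs fails in only a $1/\sqrt K$ fraction.

We study heads that keep earlier features and are optimal in each context, under the verification model of Section 2. Our contributions are:

- We characterize the position-wise rules for parallel heads whose price is bounded in $K$. A one-token robustness index bounds the price from both sides at every $K$ (Theorem 1).
- We classify all $f$-divergences for parallel heads (Theorem 2). Cross-entropy has price $\Theta(\sqrt K)$, and every position-wise rule that uses only the law of the emitted token has price $\Omega(\sqrt K)$ (Theorem 3).
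- We bound the work of any parallel or sequential head by the optimal work and the head's excess total-variation loss, with the sharp leading constant (Theorem 4).
- We find the best price, uniform in $K$, among all local rules. It is $2$ in general and $3/2$ for greedy targets with sequential heads (Theorems 5 and 6).

| Training rule | Scope | Price |
|---|---|---|
| Cross-entropy | Parallel heads | $\Theta(\sqrt K)$ |
| $\lambda\,\mathrm{CE}+(1-\lambda)\,\mathrm{TV}$ | Parallel heads | At least $\sqrt{\lambda K}/20$ |
| $f$-divergence | Parallel heads | Bounded iff $f$ is Lipschitz with a corner at $1$ |
| Total variation | Parallel heads | At most $2/(1-\ln2)$, sharp |
| Self-play over mixtures | Parallel, first-order or sequential heads | At most $2$, best possible |
| Cross-entropy at temperature $1/2$ | Sequential heads, greedy targets | At most $3/2$, best possible |

Table 1: Worst-case calls of exact local solutions, relative to the whole-response optimum. "Sharp" and "best possible" refer to the limit $K\to\infty$.

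## 2 Problem: Heads, Work and Local Rules

Local training and whole-response training choose from the same drafters but use different information to choose.

**The target.** A *row* is a probability vector on a finite vocabulary. Write $d(p,q)=1-\sum_x\min\{p(x),q(x)\}$ for total variation. An instance draws a prompt from a finite set and emits $X_1,\dots,X_N$. Token $X_t$ is drawn from a row $p_t$ determined by the prompt and the earlier tokens. The length $N\ge1$ is bounded, and $X_1,\dots,X_t$ determine whether $N\le t$.

We call $(p_t,X_t)$ the *label* at $t$, and write $\omega$ for the prompt together with the response. The target is *greedy* if every $p_t$ is a point mass.

**What a head knows.** At anchor $a\ge0$, the drafter knows a $\sigma$-field $\mathcal F_a$ generated by some features of the prompt and of $X_1,\dots,X_a$. The features are part of the instance. We assume that $\mathcal F_a$ contains the labels up to $a$ and that $\mathcal F_a\subseteq\mathcal F_{a+1}$. Access to all earlier target hidden states is an example.

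For $a<t\le a+K$, the proposal row $q_{a,t}$ is measurable with respect to

$$
\mathcal H_{a,t}=\begin{cases}\mathcal F_a&\text{(parallel heads)},\\ \mathcal F_a\vee\sigma(X_{t-1})&\text{(first-order heads)},\\ \mathcal F_a\vee\sigma(X_{a+1},\dots,X_{t-1})&\text{(sequential heads)},\end{cases}
$$

where $X_0$ is constant. These $K$ rows form a *draft*. A *mixed draft* picks one of finitely many drafts using a fresh random seed. A *drafter* assigns a draft, or a mixed draft where stated, to every anchor.

**Verification work.** Token-level rejection sampling emits $x$ as an accepted proposal with probability $\min\{p_t(x),q_{a,t}(x)\}$. Equivalently, draw the response first and accept at $t$ when an independent uniform coin satisfies

$$U_t\le q_{a,t}(X_t)/p_t(X_t).$$

Given the prompt and the earlier tokens, rejection has probability $d(p_t,q_{a,t})$.

A call from $a$ ends at $\tau_a$, the earliest of the first rejected position, $a+K+1$ and $N$. Decoding starts at anchor $0$ and restarts at each call end before $N$. Let $J(q)$ be the expected number of calls, excluding prefill. For greedy targets and parallel heads, this is the chain of Anonymous (2026), averaged over prompts.

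Let $J^\star=\inf_r J(r)$ over all drafters of the same head type. Mixing cannot lower $J^\star$, since the seeds can be drawn in advance. Every drafter satisfies $\mathbb EN\le(K+1)J(r)$.

**Local rules.** A *local rule* receives $a$, $K$ and the conditional law, given $\mathcal F_a$, of the remaining labels. It returns a possibly mixed draft. It is not told what later anchors will know.

For parallel heads, a *position-wise rule* is a map $\Phi$ from finitely supported laws on rows to rows, used as

$$q_{a,t}=\Phi\big(\operatorname{Law}(p_t\mid\mathcal F_a,\ N\ge t)\big).$$

Minimizing a fixed per-token loss over unrestricted heads gives such a rule, whatever positive depth weights are used. The *price* of a rule is

$$\operatorname{Price}_K=\sup_{\text{instances}}J(q)/J^\star,$$

where the supremum includes all finite vocabularies.

## 3 Local Losses and Verification Work

All our upper bounds charge our calls to those of a competing drafter.

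**Duels.** Run $q$ and an unmixed rival $r$ on the same response, with independent coins. At an anchor $a$ visited by $q$, let $\sigma_a$ be the first end of a rival call after $a$. We say that $q$ *wins the duel* at $a$ if $\sigma_a\le\tau_a$. Distinct won duels contain distinct rival call ends, so

$$\mathbb E\sum_{a\text{ visited by }q}\mathbf 1\{\sigma_a\le\tau_a\}\le J(r).\tag{1}$$

Because earlier features are retained, the unfinished part of the rival's draft is itself available at $a$. Winning is therefore a comparison between two drafts at one anchor. Appendix A makes this precise.

**A robustness index.** A *test* consists of two finitely supported laws $\Lambda,\Lambda'$ on rows, a contamination level $\varepsilon\in[0,1]$ and a row $r$. Put

$$q=\Phi\big((1-\varepsilon)\Lambda+\varepsilon\Lambda'\big),\qquad \alpha=\mathbb E_{p\sim\Lambda}\,d(p,q),\qquad\beta=\mathbb E_{p\sim\Lambda}\,d(p,r),$$

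and define

$$\kappa_K(\Phi)=\min\Big\{1,\ \inf_{\text{tests with }\alpha>0}\Big[\varepsilon+\frac{\beta+1/K}{\alpha}\Big]\Big\}.\tag{2}$$

The index is small when slight contamination makes $\Phi$ much worse on clean labels than some other row. Call $\Phi$ *robust* if $\inf_K\kappa_K(\Phi)>0$.

*Intuition.* Continuations on which the duel has already ended are outliers for the remaining heads.

**Theorem 1 (Robustness criterion).** *For parallel heads, every position-wise rule $\Phi$ and every $K\ge1$ satisfy*

$$\frac1{7\,\kappa_K(\Phi)}\le\operatorname{Price}_K(\Phi)\le\frac{14}{\kappa_K(\Phi)^2}.$$

*In particular, the price is bounded in $K$ if and only if $\Phi$ is robust.*

*Proof sketch.* While most duels are undecided, robustness bounds our rejection rate by a multiple of the rival's. Conversely, repeating a bad test for $1/\alpha$ positions forces a rejection that the rival usually avoids. Appendix B gives both arguments.

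**Which divergences are robust.** Let $f$ be convex and not affine on $(0,\infty)$, with $f(1)=0$. Set

$$D_f(p\|q)=\sum_xp(x)f\big(q(x)/p(x)\big).$$

Here $f(0)=f(0+)$, and a term with $p(x)=0$ equals $q(x)f'(\infty)$, with $0\cdot\infty=0$. Define the size of the corner and the range of slopes by

$$c=f'(1+)-f'(1-),\qquad L=f'(\infty)-f'(0+)\in(0,\infty].$$

*Intuition.* Clean labels hold the prediction in place with force $c$, while outliers pull with force up to $L$.

**Theorem 2 (Classification of $f$-divergences).** *For parallel heads, let $\Phi$ return any minimizer of the expected $D_f(p\|q)$. Then*

$$\frac{L}{7c}\le\sup_K\operatorname{Price}_K(\Phi)\le56\Big(\frac Lc\Big)^2,$$

*where $L/c=\infty$ if $c=0$ or $L=\infty$. Thus the price is bounded exactly when $f$ is Lipschitz and not differentiable at $1$.*

Forward and reverse KL, Jensen–Shannon, squared Hellinger and $\chi^2$ all have unbounded price. Total variation has $c=L=1$.

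**The cost of averaging.** Cross-entropy returns the mean row. More generally, the risk of any loss that sees $X_t$ but not $p_t$ depends only on that mean.

*Intuition.* The mean cannot distinguish a rare change of continuation from a little noise at every position.

**Theorem 3 (Square-root price of cross-entropy).** *For parallel heads:*

1. *Every position-wise rule that depends only on the mean row has $\operatorname{Price}_K\ge\sqrt K/20$.*
2. *For $0<\lambda\le1$, minimizing $\lambda\,\mathrm{CE}+(1-\lambda)\,\mathrm{TV}$ has $\operatorname{Price}_K\ge\sqrt{\lambda K}/20$.*
3. *Cross-entropy has $\operatorname{Price}_K\le68\sqrt K$.*

Part 1 covers every strictly proper scoring rule followed by any fixed temperature, truncation or argmax. Appendix C proves Theorems 2 and 3.

**A guarantee for imperfect heads.** Define the conditional total-variation loss and its excess by

$$\ell_{a,t}(s)=\mathbb E\big[\mathbf 1\{N\ge t\}\,d(p_t,s)\mid\mathcal H_{a,t}\big],\qquad e_{a,t}=\ell_{a,t}(q_{a,t})-\min_s\ell_{a,t}(s).$$

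Then $\mathcal E(q)=\sum_{a,t}\mathbb E\,e_{a,t}$ is the all-anchor loss of $q$ minus its least possible value.

*Intuition.* A median stays with the undecided continuations for as long as they form a majority.

**Theorem 4 (Sharp total-variation bound).** *For every $K$, every parallel or sequential drafter satisfies*

$$J(q)\le\frac{2J^\star+\mathcal E(q)}{1-\ln2}.\tag{3}$$

*For parallel heads that minimize this loss, with any tie-breaking, $\operatorname{Price}_K\to2/(1-\ln2)$ as $K\to\infty$.*

*Proof sketch.* When a fraction $\gamma>1/2$ of duels is undecided, a minimizer wins at least a share $1-1/(2\gamma)$ of those decided next. Integration gives $(1-\ln2)/2$. For sharpness, each lost duel starts a fresh one inside the same rival call (Appendix D).

Inequality (3) applies to shared low-rank readouts as well. Limited capacity, discarded features and imperfect optimization all enter through $\mathcal E(q)$. On a greedy target, raising match probabilities can only lower the right side. Every coordinatewise improvement of $q$ therefore inherits the bound for $q$, even when its actual work rises.

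**The best local rule.** For a mixed draft $s$ at anchor $a<N$, let $A^s_k=\Pr(\tau_a>a+k\mid\omega)$. Thus $A^s_0=1$ and $A^s_{K+1}=0$. Define the *self-play loss* and its excess by

$$\ell_a(s;q)=-\mathbb E\Big[\sum_{k=1}^K\big(A^q_{k-1}-A^q_{k+1}\big)A^s_k\ \Big|\ \mathcal F_a\Big],\qquad e_a=\ell_a(q;q)-\min_s\ell_a(s;q).\tag{4}$$

This is the accepted-length objective $\sum_kA_k^s$ with detached weights on the depths at which the current draft stops. It uses only the next $K$ labels, with no visit probabilities or continuation values.

*Intuition.* An equilibrium draft lasts at least as long as any competitor at least half the time.

**Theorem 5 (The optimal price of locality is two).** *For each of the three head types:*

1. *Every mixed drafter satisfies $J(q)\le2J^\star+\mathbb E\sum_{a<N}e_a$.*
2. *A local rule with $e_a=0$ exists, so its price is at most $2$ for every $K$. For $m\ge7$, mixtures of $m$ drafts suffice for price $2/(1-\sqrt{2\pi/m})$.*
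3. *Every local rule has $\liminf_{K\to\infty}\operatorname{Price}_K\ge2$.*

*Intuition.* Under greedy verification, two drafts often fail together, and ties count as wins.

**Theorem 6 (Greedy targets).** *Restrict the price to greedy targets, and let $\pi$ be the law of $X_t$ given $\mathcal H_{a,t}$ and $N\ge t$.*

1. *Parallel heads that propose a mode of $\pi$ have price at most $2$.*
2. *Sequential heads with $q_{a,t}(x)\propto\pi(x)^2$ have price at most $3/2$.*
3. *For each head type, every local rule has $\liminf_{K\to\infty}\operatorname{Price}_K\ge3/2$.*

Appendix E proves both theorems.

## 4 Related Work

**Local acceptance and whole-response work.** Yin et al. (2024) express expected rejections through total variation for drafters that do not depend on the anchor. Anonymous (2026) studies anchor-dependent heads on a fixed greedy path, gives conditions under which improvements are safe, and shows that finite windows cannot determine the sign of an update. Zhao & Cai (2026) derive an exact expected-rounds objective for sampled targets. Their Theorem 3-style separation, quoted in Section 1, concerns first-order heads with $K\ge3$. These two papers are the closest to this one. They show that local and whole-response preferences can differ, and we bound the resulting loss. The construction of Anonymous (2026) uses readouts of the current state alone, whose shortfall appears in (3) as excess loss.

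**Training losses.** Zhou et al. (2024), Samarin et al. (2026) and Sharma (2026) study total variation and related acceptance losses. DSpark trains with a fixed combination of cross-entropy and total variation (Cheng et al., 2026). Other objectives weight positions by prefix acceptance or optimize accepted length (Wu et al., 2026; Yang & Li, 2026; Xia et al., 2026). Qiang et al. (2026) study information floors and single-position oracles for block drafters. The total-variation loss is thus established, and our results concern the whole-response work it guarantees.

**Borrowed tools.** Inequality (1) is a randomized form of the argument that greedy parsing is optimal for suffix-closed dictionaries (Cohn & Khazan, 1996). Bounding a task loss by surrogate excess follows Bartlett et al. (2006). The triangle-inequality argument for the robustness of medians is classical (Lopuhaä & Rousseeuw, 1991; Minsker, 2015). The equilibrium of (4) is a maximal lottery (Fishburn, 1984), related to competitive optimality (Bell & Cover, 1980). Its approximation by few samples follows an idea used for elections by Charikar et al. (2025).

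## 5 Conclusion

For unrestricted parallel heads that retain earlier features, position-wise training stays within a constant factor of optimal verification work exactly when it resists contamination. Total variation does, while cross-entropy and the other smooth $f$-divergences do not. A loss that couples the depths and allows mixtures reaches a factor of two. Improving on two for all caps requires more information than the law of the labels.

## 6 Limitations

The results concern one chain, token-level verification and unit call cost. They do not cover trees, block verification or serving latency, and we report no experiments. Prices are worst-case quantities for heads optimized separately in every context. For a restricted head class, the excess terms can be large, and we give no guarantee relative to the best member of that class. The sharpness constructions use large caps and designed features, so they do not predict gaps at small $K$.

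Theorem 1 leaves a quadratic gap between its bounds, and we have not determined the best constant among position-wise rules. Theorem 5 proves that a self-play equilibrium exists. It does not prove that gradient training finds one.

**Appendix roadmap.** Appendix A sets up one duel. The remaining appendices prove the robustness criterion (B), the divergence and cross-entropy results (C), the total-variation bound and its sharpness (D), and the optimal prices (E).

## A ONE DUEL

Fix an anchor $a$. Condition on the *history at $a$*: an atom of $\mathcal F_a$ on which $N>a$, both decoders' coins at positions up to $a$, and the seeds at earlier anchors.

Given the seeds, all acceptance ratios at positions up to $a$ are $\mathcal F_a$-measurable. The history therefore determines whether $q$ visits $a$, and it determines the rival's current anchor $b\le a$. Coins and seeds are independent of $\omega$, so the conditional law of $\omega$ is still its law given $\mathcal F_a$. Probabilities inside a duel are conditional on this history. We abbreviate $\tau=\tau_a$, $\sigma=\sigma_a$ and $r_t=r_{b,t}$.

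**Carrying over a draft.** For $a<t\le b+K$, we have $\mathcal H_{b,t}\subseteq\mathcal H_{a,t}$. Hence the rows $r_t$, completed arbitrarily up to position $a+K$, form a legal draft at $a$. Run with the rival's coins, this *carried-over draft* ends no earlier than $\sigma$.

**One position.** Suppose $q$ is unmixed. Let $B_t=\{\tau\ge t,\ \sigma\ge t\}$, and define

$$\gamma_t=\Pr(B_t\mid\mathcal H_{a,t}),\qquad w_t=\Pr(\sigma=t\le\tau\mid\mathcal H_{a,t}),\qquad l_t=\Pr(\tau=t<\sigma\mid\mathcal H_{a,t}).$$

Then $\gamma_{a+1}=1$ and $\Pr(B_{t+1}\mid\mathcal H_{a,t})=\gamma_t-w_t-l_t$. The winning probability is $\sum_t\mathbb Ew_t$.

The event $B_t$ implies $N\ge t$. It is determined by the prompt and by the tokens and coins before $t$. For $t\le b+K$, a loss at $t$ requires our proposal to be rejected. On $B_t$, rejection of the rival's proposal gives a win. Therefore

$$l_t\le\alpha_t:=\mathbb E[\mathbf 1_{B_t}d(p_t,q_{a,t})\mid\mathcal H_{a,t}],\qquad w_t\ge\beta_t:=\mathbb E[\mathbf 1_{B_t}d(p_t,r_t)\mid\mathcal H_{a,t}].\tag{5}$$

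At $t=b+K+1$ the rival reaches its cap, so $w_t=\gamma_t$ and $l_t=0$.

## B THE ROBUSTNESS CRITERION

*Proof of Theorem 1.* Write $\kappa=\kappa_K(\Phi)$.

**Upper bound.** For parallel heads, $\gamma_t$ is a nonincreasing sequence of numbers. Let $t^*$ be the last index with $\gamma_t\ge1-\kappa/2$.

For $t\le\min\{t^*,b+K\}$, let $\Lambda$ be the law of $p_t$ given $B_t$. Since $B_t\subseteq\{N\ge t\}$, the law supplied to $\Phi$ has the form $(1-\varepsilon)\Lambda+\varepsilon\Lambda'$ with $\varepsilon\le1-\gamma_t\le\kappa/2$. Apply (2) with the row $r_t$ and multiply by $\gamma_t$. By (5),

$$l_t\le\alpha_t\le\frac2\kappa\Big(w_t+\frac{\gamma_t}K\Big).$$

The resulting bound on $l_t$ also holds at $t=b+K+1$, where $l_t=0$. Since $\sum_t\gamma_t\le\mathbb E(\tau-a)$,

$$\frac\kappa2\le1-\gamma_{t^*+1}=\sum_{t\le t^*}(w_t+l_t)\le\Big(1+\frac2\kappa\Big)\Pr(\sigma\le\tau)+\frac2{\kappa K}\mathbb E(\tau-a).$$

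Sum over visited anchors and take expectations. The advances sum to $N$, and $\mathbb EN\le2KJ(r)$. By (1),

$$\frac\kappa2J(q)\le\Big(1+\frac6\kappa\Big)J(r)\le\frac7\kappa J(r).$$

**Lower bound.** Every price is at least one, so assume $\kappa<1/2$. Take a test whose value $v=\varepsilon+(\beta+1/K)/\alpha$ is below $1/2$, and put $T=\lceil1/\alpha\rceil\le2/\alpha$.

The response has $n$ independent episodes of $T$ positions. With probability $1-\varepsilon$, an episode's rows are independent draws from $\Lambda$. Otherwise they are independent draws from $\Lambda'$. The prompt specifies all rows. The features reveal an episode's rows once its first token has been emitted, and reveal nothing about later episodes.

The call of $q$ that enters an episode proposes $\Phi((1-\varepsilon)\Lambda+\varepsilon\Lambda')$ at each position it covers there. If no call ends in the episode, all $T$ such proposals are accepted. Hence

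$$J(q)\ge n(1-\varepsilon)\big(1-(1-\alpha)^T\big)\ge n(1-e^{-1})/2.$$

The rival proposes the true row when it has been revealed, and the test row $r$ otherwise. It is rejected at most once per episode, and this happens with probability at most $\varepsilon+T\beta$. At most $nT/(K+1)$ of its calls reach the cap. Thus

$$J^\star\le1+n(\varepsilon+T\beta+T/K)\le1+2nv.$$

Letting $n\to\infty$ gives price at least $(1-e^{-1})/(4v)\ge1/(7v)$. Now let $v$ approach $\kappa$. ∎

## C DIVERGENCES AND CROSS-ENTROPY

### C.1 The classification

*Proof of Theorem 2.* **Upper bound.** Suppose $c>0$ and $L<\infty$. The supporting lines of $f$ at $1$ give $D_f(p\|q)\ge c\,d(p,q)$. Each summand of $D_f$, as a function of $q(x)$, has slopes in $[f'(0+),f'(\infty)]$. Hence

$$|D_f(p\|q)-D_f(p\|r)|\le L\,d(q,r),\qquad D_f(p\|r)\le L\,d(p,r).$$

In any test, $q$ has no greater risk than $r$, and $d(q,r)\le\alpha+\beta$. Therefore

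$$(1-\varepsilon)(c\alpha-L\beta)\le\varepsilon L(\alpha+\beta).$$

Rearranging and using $c\le L$ gives $c\le\varepsilon(c+L)+L\beta/\alpha\le2L(\varepsilon+\beta/\alpha)$. Thus $\kappa_K\ge c/(2L)$, and Theorem 1 applies.

**Lower bound.** Fix $\varepsilon\in(c/(c+L),1)$. Take the binary rows $u=(1-y,y)$ and $u'=(y,1-y)$, and consider the risk $(1-\varepsilon)D_f(u\|q)+\varepsilon D_f(u'\|q)$. At $q=u$, move mass from the first token to the second. The one-sided derivative is

$$(1-\varepsilon)c-\varepsilon\Big[f'\Big(\tfrac{1-y}y-\Big)-f'\Big(\tfrac y{1-y}+\Big)\Big].$$

The bracket tends to $L$ as $y\downarrow0$, so the derivative is negative for some $y>0$. Then $u$ is not a minimizer.

The test with clean row $u$, contaminating row $u'$ and $r=u$ has $\beta=0$ and $\alpha>0$, independently of $K$. Hence $\lim_K\kappa_K\le\varepsilon$. It follows that $\lim_K\kappa_K\le c/(c+L)\le c/L$, and Theorem 1 applies again. ∎

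### C.2 Square-root lower bounds

*Proof of Theorem 3, parts 1 and 2.* Both claims are trivial when the stated bound is at most one. We may therefore assume that the contamination levels below are less than one.

For part 1, put $\varepsilon=\sqrt{2/K}$. Let $q$ be the rule's output when the mean row is $u=(1-\varepsilon,\varepsilon)$. Since $d(u,\delta_0)=\varepsilon$, the row $q$ has distance at least $\varepsilon/2$ from $u$ or from $\delta_0$.

In the first case, test the clean row $u$ without contamination. In the second, test the clean row $\delta_0$ contaminated by $\delta_1$ at level $\varepsilon$. In both cases let $r$ be the clean row. Then $\kappa_K\le\varepsilon+2/(\varepsilon K)=2\sqrt{2/K}$. Theorem 1 gives the claim, since $14\sqrt2<20$.

For part 2, use the second test with $\varepsilon=\sqrt{2/(\lambda K)}$. At $q=(1-s,s)$ the risk has derivative

$$\frac{\lambda(1-\varepsilon)}{1-s}-\frac{\lambda\varepsilon}s+(1-\lambda)(1-2\varepsilon),$$

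which is negative for $0<s\le\lambda\varepsilon/2$. Hence $\alpha\ge\lambda\varepsilon/2$ and $\kappa_K\le2\sqrt{2/(\lambda K)}$. ∎

### C.3 The matching upper bound

*Proof of Theorem 3, part 3.* Here $q_{a,t}=\mathbb E[p_t\mid\mathcal F_a,N\ge t]$. Let $\mathcal I_t$ be generated by $\mathcal F_t$ and both decoders' coins up to $t$. Divide the positions into windows of length $h=\lceil\sqrt K\rceil\le K$.

Fix a window $(s,s+h]$ and condition on $\mathcal I_s$, with $N>s$. Let $Y$ indicate that a rival call ends in the window, and let $\psi_t=\mathbb E[Y\mid\mathcal I_t]$. We show that the expected number of our call ends in the window is at most

$$2+31h\psi_s.\tag{6}$$

If the rival's cap lies in the window, then $\psi_s=1$ and (6) is immediate. Otherwise its current draft supplies a known row $r_t$ at every position of the window.

**Reduction to rejections.** The event $Y=1$ contributes at most $h\psi_s$. On $Y=0$, at most one of our call ends belongs to a call anchored before $s$. Let $Q_t$ be the event that no rival call ends in $(s,t)$. Every other call end on $Y=0$ is a rejection at a position $t$ where $Q_t$ holds and our current anchor $a$ is at least $s$. We bound these rejections.

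Since $Q_t\subseteq\{N\ge t\}$, we have $q_{a,t}\ge\mathbb E[\mathbf 1_{Q_t}p_t\mid\mathcal I_a]$ coordinatewise. Consequently

$$1-d(q_{a,t},r_t)\ge\mathbb E\Big[\mathbf 1_{Q_t}\sum_x\min\{p_t(x),r_t(x)\}\ \Big|\ \mathcal I_a\Big]\ge1-\psi_a.$$

Our rejection probability at such a position is thus at most $d(p_t,r_t)+\psi_a$. The first terms contribute $\sum_t\mathbb E[\mathbf 1_{Q_t}d(p_t,r_t)]\le\psi_s$.

**Calls with a stable forecast.** A call from $a$ becomes *flagged* at time $u$ if $\psi_a>1/h$ and $u$ is the first time in the call with $\psi_u<\psi_a/2$. If the call is unflagged at time $t-1$, then $\psi_a\le1/h+2\psi_{t-1}$. Since $\psi$ is a martingale, these terms contribute at most $1+2h\psi_s$.

**Flagged calls.** Each flagged call contributes at most one rejection. For each visited anchor $a\in[s,s+h)$, let $\zeta$ be the earliest of the flag time, the call end and $s+h$. This is a stopping time, and the intervals $(a,\zeta]$ are disjoint.

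The process $\ln(1+h\psi_t)$ is a nonnegative supermartingale that starts at or below $h\psi_s$. Its expected decreases over these intervals therefore sum to at most $h\psi_s$.

Put $z=(1+h\psi_\zeta)/(1+h\psi_a)$. Optional stopping gives $\mathbb E[z\mid\mathcal I_a]=1$. The expected decrease on one interval is thus $\mathbb E[z-1-\ln z\mid\mathcal I_a]$. The integrand is nonnegative. On a flag, $z\le3/4$ and the integrand exceeds $1/27$. Hence the expected number of flagged calls is at most $27h\psi_s$.

Adding the contributions proves (6). Over all windows, the expectations of $\psi_s$ sum to at most $J(r)$. The expected number of windows is at most $\mathbb EN/h+1\le3\sqrt K\,J(r)$. Since $h\le2\sqrt K$, we obtain $J(q)\le68\sqrt K\,J(r)$. ∎

## D TOTAL VARIATION

### D.1 The work bound

*Proof of (3).* Fix a duel, a position $t\le b+K$ and an atom of $\mathcal H_{a,t}$, and drop subscripts. Let $\Delta=d(q_{a,t},r_t)$.

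The triangle inequality on $B_t$ gives $\gamma\Delta\le\alpha+\beta$. Outside $B_t$, the losses of the two rows differ by at most $\Delta$. Comparing $q_{a,t}$ with the legal row $r_t$ therefore gives $e\ge\alpha-\beta-(1-\gamma)\Delta$. Multiplying by $\gamma$ and eliminating $\Delta$ yields

$$(2\gamma-1)\alpha\le\beta+\gamma e.\tag{7}$$

Define $V(y)=0$ for $y\le1/2$, and $V(y)=y-\frac12-\frac12\ln(2y)$ for $y\ge1/2$. This function is convex and satisfies $V(y)\le y$. For $y\ge1/2$, its derivative is $(2y-1)/(2y)$.

If $\gamma>1/2$, then convexity, (5) and (7) give

$$V(\gamma)-V(\gamma-w-l)\le\frac{2\gamma-1}{2\gamma}(w+\alpha)\le\frac{(2\gamma-1)w+w+\gamma e}{2\gamma}=w+\frac e2.$$

If $\gamma\le1/2$, the left side is zero, so the final bound still holds. At $t=b+K+1$, the left side is at most $\gamma=w$.

For parallel and sequential heads, $\mathcal H_{a,t}$ increases with $t$. Jensen's inequality then gives $\mathbb E[V(\gamma_{t+1})\mid\mathcal H_{a,t}]\ge V(\gamma_t-w_t-l_t)$. Telescoping yields

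$$\frac{1-\ln2}2=V(1)\le\Pr(\sigma\le\tau)+\frac12\sum_t\mathbb E[e_{a,t}\mid\mathcal F_a].$$

Sum over visited anchors and apply (1). Every excess is nonnegative, so the excess sum may be extended to all anchors. This proves (3). ∎

### D.2 Sharpness

We construct an instance for parallel heads and take any $K\ge N$.

**The instance.** Fix $0<\eta<1/4$, and put $T=\lceil\eta^{-2}\rceil$ and $g_i=(1-\eta)^{i-1}$. Use the rows

$$P=(1-\eta)\delta_0+\eta\delta_1,\qquad R=(1-\eta)\delta_0+\eta\delta_2.$$

A block of depth $0$ is empty. A block of depth $j\ge1$ has $T$ *race positions*, each followed by a sub-block of depth $j-1$. In an *idle* block every row is $R$, including the rows in its sub-blocks.

In an *active* block, the first nonzero token at its own race positions *decides* the race. Its rows are as follows.

- If the race is already decided, race position $i$ has row $P$.
- Otherwise it has row $R$ with probability $\min\{1,(1/2-\eta)/g_i\}$, and row $P$ with the remaining probability. This choice uses an independent coin hidden in the prompt.
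- The sub-block after position $i$ is active exactly when position $i$ decides the race with token $2$.

An *episode* is an active block of depth $D$ followed by one *secret* position. The row there is a point mass on a hidden uniform choice among $M$ further tokens. The features contain the past labels, and they reveal the secret when the episode's first token $1$ is emitted. The response consists of $n$ independent episodes.

A race is undecided before position $i$ with probability $g_i$. It is therefore decided by token $1$ with probability

$$\theta_\eta=\eta\sum_{i=1}^T\big(g_i-\tfrac12+\eta\big)_+\ \longrightarrow\ \int_0^{\ln2}\big(e^{-x}-\tfrac12\big)\,dx=\frac{1-\ln2}2=:\theta\qquad(\eta\downarrow0).$$

It is decided by token $2$ with probability $u_\eta=1-\theta_\eta-g_{T+1}$, which tends to $1-\theta$.

**The rival.** Once the episode's first token $1$ has been emitted, the race containing it and all enclosing races are decided. No later sub-block is active, and the secret is known. Every remaining row of the episode is therefore known.

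The rival proposes those known rows, and proposes $R$ everywhere else. It is rejected once per episode: at the first token $1$, or at the secret if no token $1$ occurs. Hence $J^\star\le n+1$.

**The minimizer.** If a law on $\{P,R\}$ gives one row a strict majority, that row is its unique total-variation minimizer, by the triangle inequality. In a fresh active block, each race position has row $R$ with probability at most $1/2-\eta$. Each position in a sub-block has row $R$ with probability at least $1-\eta$.

From the anchor immediately before an active block, $q$ therefore proposes $P$ at its race positions and $R$ in its sub-blocks. By independence of episodes, the same holds for the outermost block from any earlier anchor.

All these proposals are accepted while the race is undecided. A deciding token $2$ is rejected, which puts the next anchor immediately before a fresh active sub-block. The expected number of rejections in this chain is $\sum_{j=1}^Du_\eta^j$.

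With probability $\theta_\eta\sum_{j<D}u_\eta^j$, the chain ends with a deciding token $1$. This token is accepted, so our current anchor precedes the revelation of the secret. Its proposal at the secret position is independent of the secret. At least one more rejection then occurs in the episode with probability at least $1-1/M$. Thus

$$\frac{J(q)}n\ge\sum_{j=1}^Du_\eta^j+\Big(1-\frac1M\Big)\theta_\eta\sum_{j<D}u_\eta^j.$$

Let $\eta\downarrow0$ and then $D,M,n\to\infty$. The right side tends to $(1-\theta)/\theta+1=2/(1-\ln2)$. Together with (3), this completes the proof of Theorem 4. ∎

## E OPTIMAL LOCAL RULES

### E.1 Self-play

*Proof of Theorem 5, parts 1 and 2.* Fix an atom of $\mathcal F_a$. Run mixed drafts $s$ and $q$ from $a$ with independent seeds and coins, and denote their call ends by $\tau^s$ and $\tau^q$. Given $\omega$,

$$\Pr(\tau^s>\tau^q\mid\omega)=\sum_{k=1}^KA^s_k(A^q_{k-1}-A^q_k).$$

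The margin $G(s,q)=\Pr(\tau^s>\tau^q)-\Pr(\tau^s<\tau^q)$ is therefore

$$G(s,q)=\mathbb E\sum_{k=1}^K\big(A^s_kA^q_{k-1}-A^q_kA^s_{k-1}\big)=-\ell_a(s;q)-\mathbb EA^q_1.$$

Since $G(q,q)=0$, we have $e_a=\max_sG(s,q)$.

**The work bound.** Let $s$ be the rival's carried-over draft. Then

$$\Pr(\sigma>\tau)\le\Pr(\tau^s>\tau^q)\le\frac{1+G(s,q)}2\le\frac{1+e_a}2.$$

Each duel is won with probability at least $(1-e_a)/2$. Now (1) and $e_a\ge0$ prove part 1.

**Existence.** The vectors $(A^s_k(\omega))_{k,\omega}$ of unmixed drafts form a compact subset of a finite-dimensional space. Its convex hull is compact and consists of finite mixtures. On that hull, $G$ is continuous, affine in each argument and antisymmetric. The minimax theorem gives a mixture $q$ with $\max_sG(s,q)=0$. The game depends only on the law of the next $K$ labels, so choosing an equilibrium defines a local rule.

**Small mixtures.** Draw $m$ independent drafts from the equilibrium $q$, and let $\hat q$ be their uniform mixture. Given $\omega$ and $\tau^s=a+k+1$, the margin against $q$ is $1-A^q_k-A^q_{k+1}$. Hence, for every $s$,

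$$G(s,\hat q)\le G(s,q)+2\,\mathbb E_\omega\max_k\big|A^{\hat q}_k-A^q_k\big|.$$

For fixed $\omega$, draw one call length from each sampled draft. These $m$ lengths are independent with survival function $A^q$. Given the drafts, their empirical survival function has mean $A^{\hat q}$.

The Dvoretzky–Kiefer–Wolfowitz inequality states that the largest deviation of an empirical distribution function exceeds $x$ with probability at most $2e^{-2mx^2}$ (Massart, 1990). Integration and Jensen's inequality bound the expectation of $\max_k|A^{\hat q}_k-A^q_k|$ by $\sqrt{\pi/(2m)}$.

Some sample thus has $e_a\le\sqrt{2\pi/m}$. Every duel is then won with probability at least $(1-\sqrt{2\pi/m})/2$, and (1) gives the stated price. ∎

### E.2 Greedy upper bounds

*Proof of Theorem 6, parts 1 and 2.* **Parallel heads.** On a greedy target, a sampled proposal is a mixture of point masses. We may therefore assume that the rival proposes point masses.

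If its unfinished draft agrees with ours, we cannot lose. Otherwise let $t$ be the first position where they differ. A loss requires $N\ge t$ and requires $X_t$ to equal the rival's token. That token differs from our mode and is no more likely, so a loss has probability at most $1/2$. Apply (1).

**Sequential heads.** On an atom of $\mathcal H_{a,t}$, the earlier acceptance ratios and the event $N\ge t$ are fixed. Thus $B_t$ depends only on coins and is independent of $X_t$. For each token $x$,

$$\pi(x)\big(1-q_{a,t}(x)\big)\le\frac{\pi(x)(1-\pi(x))^2}{\pi(x)^2+(1-\pi(x))^2}\le\frac{1-\pi(x)}2,$$

where the first step uses $\sum_{y\ne x}\pi(y)^2\le(1-\pi(x))^2$. For $t\le b+K$, this gives

$$l_t\le\gamma_t\sum_xr_t(x)\pi(x)\big(1-q_{a,t}(x)\big)\le\frac{\gamma_t}2\sum_xr_t(x)\big(1-\pi(x)\big)=\frac{\beta_t}2\le\frac{w_t}2.$$

At the rival's cap, $l_t=0$. Each duel is therefore won with probability at least $2/3$. Apply (1). ∎

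### E.3 No local rule does better

*Proof of part 3 of Theorems 5 and 6.* **The instances.** Use the vocabulary $[M]$, with $M\ge2$. The response has $n$ episodes of even length $T$, and $K\ge N=nT$. The prompt hides independent uniform variables $Z_t\in[M]$. The row $p_t$ is uniform on $[M]\setminus\{Z_t\}$. For $M=2$ the target is greedy.

An instance is specified by a fixed *key* $y\in[M]^N$. In each episode, let $\rho$ be the first position with $X_t=y_t$, or $\infty$ if there is none. The features contain the past labels, and at $\rho$ they reveal all the episode's variables $Z_t$. The law of the labels does not depend on the key. A local rule's input at anchor $a$ thus depends on the key only through $y_1,\dots,y_a$.

**The rival.** The rival proposes $p_t$ when it has been revealed. Otherwise it proposes the uniform row on $[M]\setminus\{y_t\}$, which is accepted unless $X_t=y_t$. It is rejected at most once per episode, so $J^\star\le n+1$ for every key. This rival is parallel, so it is legal for all three head types.

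**The local rule.** Draw the key uniformly and fix an episode. Call a position $t$ in it *blind* if our current anchor precedes $\rho$. Every position up to $\rho$ is blind. Later positions remain blind until a call ends at or after $\rho$.

Condition on the keys, labels and coins at positions before $t$, and on the seeds at anchors before $t$. These determine whether $t$ is blind and, if it is, our proposal row $q$. They leave $X_t$ uniform, and they leave $y_t$ uniform and independent of the label and coin at $t$. Since $p_t(X_t)=1/(M-1)$, a blind proposal is rejected with probability

$$\frac1M\sum_x\big(1-(M-1)q(x)\big)_+\ge\frac1M.$$

Put $\xi=1-1/M$. At a position with $t\le\rho$, the probability of a rejection with $X_t\ne y_t$ is at least $\xi/M$. The expected number of rejections strictly before $\rho$ is therefore at least

$$\sum_{j=0}^{T-1}\xi^j\cdot\frac\xi M=\xi(1-\xi^T).$$

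With probability $1-\xi^{T/2}$, the position $\rho$ lies in the first half of the episode. Given this, a rejection occurs between $\rho$ and the end of the episode, inclusive, with probability at least $1-\xi^{T/2}$. Averaging over keys, some key satisfies

$$\frac{J(q)}{J^\star}\ge\frac n{n+1}\Big[\xi(1-\xi^T)+(1-\xi^{T/2})^2\Big].$$

As $T,n\to\infty$, the right side tends to $2-1/M$. Letting $M\to\infty$ proves part 3 of Theorem 5. Taking $M=2$ proves part 3 of Theorem 6. ∎
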